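# How uncontrollable can a network with simple spectrum be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilar showed that a consensus network with distinct eigenvalues may need about half of its nodes as leaders, and may be uncontrollable under every broadcast input. We study how far these two effects can go. We prove his conjecture that twin graphs exist in every order $n\ge7$. We also show that every graph on $n\ge3$ vertices with simple Laplacian spectrum is controllable from $\lfloor (n-1)/2\rfloor$ independently actuated nodes, so that twin graphs are worst cases. For broadcast control, every linear system with simple spectrum has a binary input vector that controls at least two thirds of its modes. The fraction $2/3$ is optimal even for Laplacians of strongly connected unweighted digraphs. For undirected graphs with simple Laplacian spectrum, the worst-case number of lost modes lies between $\lfloor (n-1)/8\rfloor$ and $\lfloor (n-1)/3\rfloor$. For connected graphs with simple adjacency spectrum it is less than $n^{2/3}$. The upper bounds for broadcast control use a recent theorem of Wu and Yang.

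## I. Introduction

Graph structure can obstruct the control of a multi-agent system. The best known obstructions are symmetries and equitable partitions [3], [4]. For a prescribed set of leaders, the dimension of the controllable subspace can be estimated from such partitions and from distances [4], [5]. When the leaders may be chosen freely, finding a smallest set is NP-hard for general linear systems [6], and exact answers are available for special families such as threshold graphs [7].

Suppose that the Laplacian $L$ of an $n$-vertex graph has simple spectrum. Then $(L,b)$ is controllable for almost every real vector $b$. A *broadcast* input, however, requires $b\in\{0,1\}^n$. Aguilar and Gharesifard [2] found graphs with simple spectrum for which no such $b$ works. These graphs are called *strongly uncontrollable*.

Aguilar [1] explained a class of these examples through *twin graphs*, which have simple Laplacian spectrum and $\lfloor (n-1)/2\rfloor$ pairs of twin vertices. He showed that a twin graph needs at least $\lfloor (n-1)/2\rfloor$ leaders, and that it is strongly uncontrollable when its quotient has a suitable partition. On the basis of small cases he made two conjectures: that twin graphs exist for all $n\ge7$, and that no connected graph is strongly uncontrollable for the adjacency matrix. A recent account is [8, Sec. 3.5.4].

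We ask whether a network can need more leaders than a twin graph, and how many modes the best broadcast input can lose. For a real $n\times n$ matrix $M$, put
$$c(M,b)=\dim\operatorname{span}\{b,Mb,M^2b,\ldots\},\qquad \delta(M)=n-\max_{b\in\{0,1\}^n}c(M,b).$$
We call $\delta(M)$ the *deficiency* of $M$. The examples of [1], [2] give $\delta\ge1$. For simple spectrum, a uniformly random $b$ gives $\delta\le n/2$. We know of no earlier improvement of either worst-case bound.

Our contributions are the following.

1. Twin graphs exist for every $n\ge7$, and they can be chosen with deficiency at least $\lfloor (n-1)/8\rfloor$ (Theorem III.1).
2. For every $n\ge7$, the largest number of leaders needed by a graph with simple Laplacian spectrum is exactly $\lfloor (n-1)/2\rfloor$ (Theorem III.2).
3. For every real square matrix, the best binary input reaches at least two thirds of the dimension reached by the best real input (Theorem IV.1). Consensus on unweighted digraphs shows that this fraction is optimal (Theorem IV.2).
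4. A connected graph with simple adjacency spectrum has deficiency less than $n^{2/3}$ (Corollary V.1). This is an asymptotic form of Aguilar's second conjecture. The conjecture itself remains open.

Table I collects the bounds on the deficiency.

| Class of $n\times n$ matrices with simple spectrum | Lower bound | Upper bound |
|---|---|---|
| All real matrices | $\lfloor n/3\rfloor$ | $\lfloor n/3\rfloor$ |
| Laplacians of strongly connected unweighted digraphs | $\lfloor (n-2)/3\rfloor$ | $\lfloor (n-1)/3\rfloor$ |
| Laplacians of simple graphs | $\lfloor (n-1)/8\rfloor$ | $\lfloor (n-1)/3\rfloor$ |
| Adjacency matrices of connected simple graphs | $0$ | $\frac12(3n^2)^{1/3}$ |

*Table I. Bounds on the largest deficiency in each class, for $n\ge7$.*

Section II fixes notation and states the theorem of Wu and Yang [9]. Section III constructs twin graphs and determines the worst-case number of leaders. Section IV proves the two-thirds bound and its optimality. Section V relates the deficiency to integer eigenvalues. Three small spectra are computed in the Appendix.

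## II. Preliminaries

### A. Notation

We write $e$ for the all ones vector and $e_u$ for a standard basis vector. The *support* of a vector is the set of its nonzero coordinates. Graphs are simple and undirected unless we call them digraphs or weighted. In a digraph, $N(u)$ is the set of vertices $v$ such that $(u,v)$ is an arc. Row $u$ of the Laplacian $L=D-A$ is the transpose of
$$\ell_u=|N(u)|\,e_u-\sum_{v\in N(u)}e_v .$$
The Laplacian eigenvalues of an $n$-vertex graph lie in $[0,n]$. We abbreviate $\delta(L(G))$ to $\delta(G)$.

For a real matrix $M$ and a real vector $b$, let $m_b$ be the monic polynomial of least degree with $m_b(M)b=0$. Then $c(M,b)=\deg m_b$, and $m_b$ divides the minimal polynomial of $M$. If $M$ and $b$ are rational, so is $m_b$.

Suppose that $M$ has simple spectrum. We call an eigenvalue *hidden from $b$* if its left eigenvector $\xi$ satisfies $\xi^Tb=0$. By the Popov–Belevitch–Hautus (PBH) test, the roots of $m_b$ are exactly the eigenvalues that are not hidden. Thus $\delta(M)$ is the least number of eigenvalues hidden from a binary vector.

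If $G$ is a graph with simple Laplacian spectrum, then at least $\delta(G)$ *nonzero* eigenvalues are hidden from every binary $b$. Indeed, the eigenvalue $0$ is hidden only when $b=0$, and in that case all $n-1\ge\delta(G)$ nonzero eigenvalues are hidden too.

### B. Twins and partitions

Two vertices $u,v$ of a graph are *twins* if they have the same neighbors outside $\{u,v\}$. This holds if and only if the *Faria vector* $e_u-e_v$ is an eigenvector of $L$ [1, Prop. III.1]. Call the pair *closed* if $u$ and $v$ are adjacent, and *open* otherwise. If the pair has $q$ outside neighbors, its eigenvalue is $q$ when it is open and $q+2$ when it is closed.

A vertex partition of a graph or digraph is *almost equitable* if, for any two distinct cells $C,C'$, the number $|N(u)\cap C'|$ is the same for all $u\in C$. The vectors that are constant on the cells then form an $L$-invariant subspace. The matrix of $L$ on this subspace is the *quotient Laplacian*, and it does not depend on the edges inside the cells [10].

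The next observation is the mechanism behind [1, Thm. IV.2].

**Lemma II.1.** *Let $C_1,\ldots,C_k$ be disjoint pairs of coordinates. Let $x$ be zero outside these pairs and constant on each pair, with $x^Te=0$. Then every binary vector $b$ is orthogonal to $x$ or to $e_u-e_v$ for some pair $C_i=\{u,v\}$.*

*Proof.* If $b$ is orthogonal to none of the vectors $e_u-e_v$, it has exactly one $1$ in each pair. Then $x^Tb=\frac12x^Te=0$. ∎

### C. Linear forms on a grid

We use the following case of a theorem of Wu and Yang, which they deduce from their proof of the weighted permanent conjecture and the Combinatorial Nullstellensatz. They also report an independent proof of that conjecture by Davis.

**Theorem II.1** ([9, Thm. 1.2 and Prop. 1.4]). *Let $w_1,\ldots,w_m\in\mathbb C^n$ and let $q$ be a positive integer. For $S\subseteq\{1,\ldots,m\}$, let $U(S)$ be the union of the supports of the $w_i$ with $i\in S$. Suppose that*
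$$q\,|U(S)|\ge2|S|-1$$
*for every nonempty $S$. Then there is $x\in\{0,1,\ldots,q\}^n$ with $w_i^Tx\neq0$ for all $i$.*

Section III and the construction in Theorem IV.2 do not depend on this result.

## III. Twin Graphs

We begin with an operation that adds four twin pairs to a graph and hides one more eigenvalue. To *join* two disjoint vertex sets is to add all edges between them.

**Definition III.1.** Given a graph $G$, form $G^+$ by adding two open pairs $C_1,C_2$ and two closed pairs $C_1',C_2'$. Join $C_1$ and $C_1'$ to $V(G)$ and to each other. Then join $C_2$ to $C_1$, and $C_2'$ to $C_1'$.

Call an $n$-vertex graph *extendable* if its Laplacian has simple spectrum and does not have the eigenvalue $n$. The one-vertex graph $K_1$ is extendable.

**Lemma III.1.** *If $G$ is extendable, then $G^+$ is extendable and $\delta(G^+)\ge\delta(G)+1$. The four new pairs and all twin pairs of $G$ are twin pairs of $G^+$.*

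*Proof.* The assertion about twins follows from the definition. Let $G$ have $n$ vertices and put $m=n+8$. We list the eigenvalues of $L(G^+)$.

Let $x$ be an eigenvector of $L(G)$ with eigenvalue $\lambda\ne0$. Since $x^Te=0$, its extension by zero is an eigenvector of $L(G^+)$ with eigenvalue $\lambda+4$. As $0<\lambda<n$, this gives $n-1$ distinct eigenvalues in the open interval $(4,m-4)$.

The Faria vectors of $C_2,C_2',C_1,C_1'$ have eigenvalues $2,\ 4,\ m-4,\ m-2$, respectively.

The five remaining eigenvalues belong to the almost equitable partition with cells $V(G),C_1,C_1',C_2,C_2'$. Its quotient Laplacian commutes with the exchange of primed and unprimed cells. It therefore preserves the *even* vectors, which are fixed by the exchange, and the *odd* vectors, which change sign. With coordinates $(V(G),C_1,C_2)$ and $(C_1,C_2)$, the two restrictions are
$$\begin{bmatrix}4&-4&0\\-n&n+2&-2\\0&-2&2\end{bmatrix},\qquad\begin{bmatrix}n+6&-2\\-2&2\end{bmatrix}.$$
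Their characteristic polynomials are $s(s^2-ms+2m)$ and $s^2-ms+2m-8$.

Consequently, the eight new nonzero eigenvalues are the solutions of
$$s(m-s)\in\{2m-8,\ 2m-4,\ 2m,\ 4m-16\}.$$
Since $m\ge9$, these four values are positive and strictly increasing. The function $s(m-s)$ increases from $0$ to $4m-16$ on $[0,4]$ and is symmetric about $m/2$. Hence the eight solutions are distinct and lie in $(0,4]\cup[m-4,m)$. This proves that $G^+$ is extendable.

Now let $b$ be a binary vector on $G^+$. By considering its restriction to $V(G)$, we see that at least $\delta(G)$ of the eigenvalues $\lambda+4$ are hidden. An odd eigenvector vanishes on $V(G)$, is constant on each new pair, and has sum zero. By Lemma II.1, one of the eight new eigenvalues is hidden as well. ∎

We need three more starting graphs. They are described in the Appendix, where the following lemma is proved.

**Lemma III.2.** *There are extendable twin graphs $G_7,G_{11},G_{13}$ of orders $7,11,13$, with $\delta(G_{11})\ge1$ and $\delta(G_{13})\ge1$.*

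**Theorem III.1.** *For every $n\ge7$ there is a twin graph $G$ on $n$ vertices with $\delta(G)\ge\lfloor (n-1)/8\rfloor$.*

*Proof.* Apply Lemma III.1 repeatedly to $K_1,G_{11},G_{13}$ and $G_7$. Their orders are congruent to $1,3,5$ and $7$ modulo $8$. Each step adds eight vertices and four twin pairs, and raises the deficiency by at least one. We obtain an extendable twin graph with the stated deficiency for every odd $n\ge7$.

Let $n\ge8$ be even. Take the graph $H$ just constructed on $n-1$ vertices and, as in [1, Thm. V.2], add a vertex adjacent to all of $H$. The eigenvalues of the new graph are $0$, $n$, and $\lambda+1$ for each nonzero eigenvalue $\lambda$ of $L(H)$. They are distinct because $H$ is extendable. The $(n-2)/2$ twin pairs persist, and the nonconstant eigenvectors of $H$ extend by zero. The new graph is therefore a twin graph with deficiency at least $\lfloor (n-2)/8\rfloor=\lfloor (n-1)/8\rfloor$. ∎

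We turn to independently actuated leaders. For $I\subseteq V(G)$, let $B_I$ have columns $e_u$ for $u\in I$. Let $p(G)$ be the least size of a set $I$ for which $(L,B_I)$ is controllable. By the PBH test, controllability means that $I$ meets the support of every eigenvector. In particular, $I$ must meet every twin pair, which gives the lower bound of [1, Thm. III.1]. We now show that no graph with simple Laplacian spectrum on at least three vertices exceeds that bound.

**Theorem III.2.** *If $G$ has $n\ge3$ vertices and simple Laplacian spectrum, then $p(G)\le\lfloor (n-1)/2\rfloor$. For every $n\ge7$, some such graph attains equality.*

*Proof.* Equality is attained by the graphs of Theorem III.1, so only the upper bound needs proof.

Since the spectrum is simple, eigenvectors that are not proportional are orthogonal. Their supports therefore cannot meet in exactly one vertex. Comparing with $e$ shows that every support has at least two vertices. It also follows that distinct twin pairs are disjoint.

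Call a vertex set *free* if it contains the support of no eigenvector. The complement of a free set is a valid leader set. Suppose, for a contradiction, that every free set has at most $n/2$ vertices.

We first split $V=V(G)$ into two free sets, using Lovász's greedy argument for two-coloring hypergraphs [11, Problem 13.33]. Let $X,Y$ be disjoint free sets and let $v\notin X\cup Y$. If neither $X\cup\{v\}$ nor $Y\cup\{v\}$ were free, they would contain two supports meeting exactly in $v$. These supports would be different, since each has at least two vertices, and this is impossible. So $v$ can be added to $X$ or to $Y$. Starting from empty sets, we reach a partition $V=X\cup Y$ into free sets. By our assumption, $|X|=|Y|=n/2$, and hence $n\ge4$.

For each vertex $v$, let $Z_v$ be the part that does not contain $v$. The set $Z_v\cup\{v\}$ is too large to be free. Thus there is an eigenvector $x^v$ with
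$$v\in\operatorname{supp}x^v\subseteq Z_v\cup\{v\}.$$
Since $n/2+1<n$, this vector is not proportional to $e$, so it is orthogonal to $e$.

Suppose that $x^u$ and $x^v$ are proportional for some $u\neq v$. Then $u$ and $v$ lie in opposite parts and the common support is $\{u,v\}$. The vector is a multiple of $e_u-e_v$, so $u$ and $v$ are twins.

Let $R$ be the set of vertices without a twin. By the previous paragraph, the vectors $x^v$ with $v\in R$ are mutually orthogonal. We claim that they are supported in $R$.

Let $v\in R$ and let $\{u,u'\}$ be a twin pair. The pair is a support, so it meets both parts. Say that $u$ is in the same part as $v$. Then $x^v_u=0$. Also, $x^v$ is nonzero at $v$, so it is not proportional to $e_u-e_{u'}$ and must be orthogonal to it. Hence $x^v_{u'}=0$, which proves the claim.

If $R$ were nonempty, we would have $|R|$ independent vectors supported in $R$, each with sum zero. This is impossible. Therefore $V$ is partitioned into $n/2$ twin pairs.

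We finish as in [1, Lemma III.1]. The outside neighborhood of each pair is a union of pairs, so the $n/2$ Faria eigenvalues are even. They are distinct and lie in $(0,n]$, so one of them equals $n$. Both vertices $u,u'$ of that pair have degree $n-1$. Then $ne_u-e$ and $ne_{u'}-e$ are independent eigenvectors with eigenvalue $n$, a contradiction. ∎

## IV. The Two-Thirds Bound

If the minimal polynomial of $M$ has degree $d$, then $c(M,b)\le d$ for every real $b$. The next theorem shows that binary vectors achieve at least two thirds of this. The averaging over three vectors is modeled on the familiar argument that a nowhere-zero $\mathbb Z_2^2$-flow yields an even subgraph containing two thirds of the edges.

**Theorem IV.1.** *Let $M$ be a real $n\times n$ matrix whose minimal polynomial has degree $d$.*

*(i) Some $b\in\{0,1\}^n$ satisfies $c(M,b)\ge2d/3$. In particular, $\delta(M)\le\lfloor n/3\rfloor$ if $M$ has simple spectrum.*

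*(ii) If $M$ has simple spectrum and is the Laplacian of a strongly connected digraph, or of a connected graph, on $n\ge2$ vertices, then $\delta(M)\le\lfloor (n-1)/3\rfloor$.*

*Proof.* Factor the minimal polynomial over $\mathbb C$ as $f(s)=\prod_\lambda(s-\lambda)^{d_\lambda}$, and put $f_\lambda(s)=f(s)/(s-\lambda)$. The matrix $f_\lambda(M)$ is nonzero. Let $\xi_\lambda^T$ be one of its nonzero rows. Since $f_\lambda(M)(M-\lambda I)=0$, this row is a left eigenvector for $\lambda$.

If $\xi_\lambda^Tb\ne0$, then $f_\lambda(M)b\ne0$. In that case $m_b$ divides $f$ but not $f_\lambda$, so it is divisible by $(s-\lambda)^{d_\lambda}$. Hence
$$c(M,b)\ \ge\sum_{\lambda:\ \xi_\lambda^Tb\neq0}d_\lambda.\tag{1}$$

The vectors $\xi_\lambda$ are linearly independent, so the supports of any $k$ of them cover at least $k$ coordinates. Theorem II.1 with $q=2$ gives $x\in\{0,1,2\}^n$ such that $\xi_\lambda^Tx\ne0$ for all $\lambda$. Write $x=b_1+2b_2$, where $b_1,b_2$ are binary vectors with disjoint supports. Then $b_3=b_1+b_2$ is binary too.

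If two of the numbers $\xi_\lambda^Tb_1,\ \xi_\lambda^Tb_2,\ \xi_\lambda^Tb_3$ were zero, all three would be zero, and so would $\xi_\lambda^Tx$. Thus at most one of them is zero for each $\lambda$. Summing (1) gives
$$c(M,b_1)+c(M,b_2)+c(M,b_3)\ge2d,$$
which proves (i).

For (ii), each of the $n-1$ nonzero eigenvalues is hidden from at most one $b_i$. Choose $i$ so that at most $\lfloor (n-1)/3\rfloor$ of them are hidden from $b_i$. Then $b_i\ne0$. By strong connectivity, the left eigenvector for $0$ can be taken positive, so $0$ is not hidden from $b_i$. ∎

To approach this bound, we must lose one mode for every three vertices. We use groups of four vertices, each of which hides an eigenvalue, and let consecutive groups share a vertex. Directed arcs make this sharing possible, because left eigenvectors need not be orthogonal.

**Theorem IV.2.** *For every $n\ge5$ there is a strongly connected unweighted digraph on $n$ vertices whose Laplacian has simple real spectrum and deficiency at least $\lfloor (n-2)/3\rfloor$. For $n\not\equiv1\pmod3$, this digraph attains the bound of Theorem IV.1(ii).*

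*Proof.* Write $n=3k+1+r$ with $r\in\{1,2,3\}$, so that $k=\lfloor (n-2)/3\rfloor\ge1$. Put $[j]=\{1,\ldots,j\}$ and
$$J=\{r,\ r+3,\ \ldots,\ r+3(k-1)\}.$$
The vertex set is $[n]$. For each $j\in J$, set
$$N(j+1)=N(j+2)=[j],\qquad N(j+3)=[j+2]\cup\{j+4\},\qquad N(j+4)=[j+3].$$
If $j$ and $j+3$ both belong to $J$, the two prescriptions for vertex $j+4$ agree. These rules define $N(u)$ for every $u>r$. For $u\le r$, set $N(u)=\{n\}$, except that $N(3)=\{n-1,n\}$ when $r=3$.

Vertex $n$ has an arc to every other vertex. Every vertex outside $[r]$ has an arc to vertex $1$, and every vertex in $[r]$ has an arc to $n$. The digraph is therefore strongly connected.

Fix $j\in J$ and put $y=e_1+\cdots+e_j$. The rows of $L$ for this group are given by
$$\begin{aligned}
\ell_{j+1}&=je_{j+1}-y,\\
\ell_{j+2}&=je_{j+2}-y,\\
\ell_{j+3}&=(j+3)e_{j+3}-e_{j+4}-e_{j+1}-e_{j+2}-y,\\
\ell_{j+4}&=(j+3)e_{j+4}-e_{j+3}-e_{j+1}-e_{j+2}-y.
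\end{aligned}$$
It follows that
$$e_{j+1}-e_{j+2},\qquad e_{j+1}+e_{j+2}-e_{j+3}-e_{j+4},\qquad e_{j+3}-e_{j+4}\tag{2}$$
are left eigenvectors with eigenvalues $j$, $j+2$ and $j+4$.

These three numbers lie in different residue classes modulo $3$, while all members of $J$ are congruent. As $j$ ranges over $J$, we therefore obtain $3k$ distinct integer eigenvalues. All of them are at least $r$, and none equals $r+1$.

The partition into $\{1\},\ldots,\{r\}$ and $[n]\setminus[r]$ is almost equitable. For $r=1,2,3$, its quotient Laplacian is
$$\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
\begin{bmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{bmatrix},\qquad
\begin{bmatrix}1&0&0&-1\\0&1&0&-1\\0&0&2&-2\\-1&-1&-1&3\end{bmatrix}.$$
The respective spectra are $\{0,2\}$, $\{0,1,3\}$ and $\{0,1,3\pm\sqrt2\}$. In each case these $r+1$ eigenvalues differ from the previous $3k$. Thus $L$ has $n$ distinct real eigenvalues.

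By Lemma II.1, every binary vector is orthogonal to one of the three vectors in (2), for each $j\in J$. Hence $\delta(L)\ge k$. ∎

**Example IV.1.** For $n=5$ the construction gives
$$L=\begin{bmatrix}1&0&0&0&-1\\-1&1&0&0&0\\-1&0&1&0&0\\-1&-1&-1&4&-1\\-1&-1&-1&-1&4\end{bmatrix},$$
with eigenvalues $0,1,2,3,5$. If $b_2=b_3$, the eigenvalue $1$ is hidden. If $b_4=b_5$, the eigenvalue $5$ is hidden. For every other binary $b$, the eigenvalue $3$ is hidden. By the enumeration in [1], an undirected simple graph needs eight vertices to be strongly uncontrollable.

**Remark IV.1.** The bound $\lfloor n/3\rfloor$ in Theorem IV.1(i) is attained for every $n$. Each binary vector is orthogonal to one of the independent vectors $e_1$, $e_2-e_3$ and $e_2+e_3-e_1$. Repeat these on $\lfloor n/3\rfloor$ disjoint triples and complete them to a basis. Every basis of $\mathbb R^n$ is the left eigenbasis of some real matrix with simple spectrum.

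**Remark IV.2.** Undirected graphs with positive edge weights can have deficiency at least $\lfloor n/4\rfloor$. Place the vectors (2) on $\lfloor n/4\rfloor$ disjoint quadruples. Normalize them and complete them to an orthonormal basis $x_1,\ldots,x_{n-1}$ of $e^\perp$. For distinct numbers $\lambda_i$ close to $1$, the matrix $\sum_i\lambda_ix_ix_i^T$ has simple spectrum, zero row sums and negative off-diagonal entries. It is a weighted Laplacian, and Lemma II.1 applies to each quadruple.

## V. Integer Eigenvalues and the Adjacency Matrix

The Laplacians in Theorems III.1 and IV.2 have a linear number of integer eigenvalues. We now show that, for graph matrices, a large deficiency requires many integer eigenvalues.

Let $G$ be connected and let $M$ be its adjacency, Laplacian or signless Laplacian matrix. Then $M$ has a positive eigenvector, and we call the corresponding eigenvalue *principal*. We use the standard fact that algebraically conjugate eigenvalues are hidden together; compare [12].

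**Theorem V.1.** *Suppose that such a matrix $M$ has simple spectrum and exactly $z$ nonprincipal integer eigenvalues. Then*
$$\delta(M)\le h:=\max\{0,\lfloor (z-1)/2\rfloor\}.$$
*In particular, strong uncontrollability requires $z\ge3$.*

*Proof.* Divide the eigenvalues into classes according to the irreducible factors of the characteristic polynomial over $\mathbb Q$. The classes of size one are the integer eigenvalues. For binary $b$ the polynomial $m_b$ is rational, so either all or none of the eigenvalues in a class are hidden. The class of the principal eigenvalue is not hidden from any nonzero binary $b$.

Arrange the eigenvalues outside the principal class into groups. Each class of size at least two is one group. From the $z$ integer eigenvalues form $h$ groups of size two, and leave the remaining $z-2h\le2$ as groups of size one. If there are no groups, take $b=e$.

For a group $\Gamma$, let $W_\Gamma$ be the span of its eigenvectors. Choose $w_\Gamma\in W_\Gamma$ whose support is the union of the supports of those eigenvectors. A generic linear combination has this property.

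Let $S$ be a nonempty set of groups, and let $U(S)$ be the union of the supports of the corresponding $w_\Gamma$. At most two groups have size one, so $W=\bigoplus_{\Gamma\in S}W_\Gamma$ has dimension at least $2|S|-2$. The vectors of $W$ are supported in $U(S)$ and are orthogonal to the positive eigenvector. Therefore
$$|U(S)|\ge\dim W+1\ge2|S|-1.$$

Theorem II.1 with $q=1$ gives a binary vector $b$ with $w_\Gamma^Tb\ne0$ for every group $\Gamma$. In particular $b\neq0$, and every group contains an eigenvalue that is not hidden. A group that is a whole class then has no hidden eigenvalue. Each of the $h$ integer pairs has at most one. ∎

Aguilar observed that every strongly uncontrollable graph on at most twelve vertices has at least three twin pairs [1, Sec. IV]. Theorem V.1 shows that the spectral consequence of this observation, namely three nonzero integer Laplacian eigenvalues, holds in every order.

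**Corollary V.1.** *If the adjacency matrix $A$ of a connected graph on $n$ vertices has simple spectrum, then*
$$\delta(A)\le\tfrac12(3n^2)^{1/3}<n^{2/3}.$$

*Proof.* Let $\rho$ be the principal eigenvalue. It is at least the average degree, so $\operatorname{tr}A^2=2|E|\le n\rho$. The squares of the other eigenvalues therefore sum to at most $n\rho-\rho^2\le n^2/4$.

We may assume that $z\ge1$. The variance of $z$ distinct integers is at least that of $z$ consecutive integers. Their squares thus sum to at least $z(z^2-1)/12\ge(z-1)^3/12$. Hence $(z-1)^3\le3n^2$, and Theorem V.1 applies. ∎

## VI. Conclusion

Twin graphs exist in every order $n\ge7$, and no graph of that order with simple Laplacian spectrum needs more leaders. Strong uncontrollability, on the other hand, can affect a fixed fraction of the modes. For simple spectrum this fraction is at most one third, and directed consensus networks approach one third. For adjacency matrices of connected graphs it tends to zero.

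Two questions remain. For Laplacians of undirected simple graphs, we have located the worst asymptotic fraction only between $1/8$ and $1/3$. For adjacency matrices, Aguilar's conjecture asserts that the bound of Corollary V.1 can be replaced by zero.

## Appendix: Proof of Lemma III.2

Each graph consists of one vertex $o$ and a number of twin pairs. A dash between two cells means that they are joined. Besides the Faria eigenvalues, the spectrum consists of the eigenvalues of the quotient Laplacian. Where primed cells occur, we split the quotient into even and odd parts as in Lemma III.1.

**Order 7.** Take $o-C_1-C_2-C_3$, with all pairs open. The Faria eigenvalues are $3,4,2$. On $(o,C_1,C_2,C_3)$ the quotient is
$$\begin{bmatrix}2&-2&0&0\\-1&3&-2&0\\0&-2&4&-2\\0&0&-2&2\end{bmatrix}.$$
Its characteristic polynomial is $sg_1(s)$, where $g_1=s^3-11s^2+34s-28$.

**Order 11.** Take $o-C_1-C_2$, $\ o-C_1'-C_2'$ and $o-C_3$, with only $C_1$ and $C_2'$ closed. This is the eleven-vertex graph of [1, Fig. 2]. The Faria eigenvalues of $C_1,C_2,C_1',C_2',C_3$ are $5,2,3,4,1$. The even part on $(C_3,o,C_1,C_2)$ and the odd part on $(C_1,C_2)$ are
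$$\begin{bmatrix}1&-1&0&0\\-2&6&-4&0\\0&-1&3&-2\\0&0&-2&2\end{bmatrix},\qquad\begin{bmatrix}3&-2\\-2&2\end{bmatrix}.$$
Their characteristic polynomials are $sg_2(s)$ and $s^2-5s+2$, where $g_2=s^3-12s^2+37s-22$.

**Order 13.** Take $o-C_1-C_2-C_3$, $\ o-C_1'-C_2'-C_3'$ and $C_2-C_2'$, with exactly the primed pairs closed. The Faria eigenvalues are $3,6,2$ and $5,8,4$. The even part on $(o,C_1,C_2,C_3)$ and the odd part on $(C_1,C_2,C_3)$ are
$$\begin{bmatrix}4&-4&0&0\\-1&3&-2&0\\0&-2&4&-2\\0&0&-2&2\end{bmatrix},\qquad\begin{bmatrix}3&-2&0\\-2&8&-2\\0&-2&2\end{bmatrix}.$$
Their characteristic polynomials are $sg_3(s)$ and $g_4(s)$, where $g_3=s^3-13s^2+50s-52$ and $g_4=s^3-13s^2+38s-28$.

The polynomial $s^2-5s+2$ has discriminant $17$ and is irreducible over $\mathbb Q$. A rational root of one of the cubics must be a positive divisor of its constant term, no larger than the order of the graph. None of these candidates is a root:

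| Polynomial | Candidates | Values |
|---|---|---|
| $g_1$ | $1,2,4,7$ | $-4,\ 4,\ -4,\ 14$ |
| $g_2$ | $1,2,11$ | $4,\ 12,\ 264$ |
| $g_3$ | $1,2,4,13$ | $-14,\ 4,\ 4,\ 598$ |
| $g_4$ | $1,2,4,7$ | $-2,\ 4,\ -20,\ -56$ |

All four cubics are therefore irreducible. For each graph, the Laplacian characteristic polynomial is a product of distinct irreducible factors, and the order of the graph is not a root. The three graphs are thus extendable twin graphs.

Finally, an odd eigenvector of $G_{11}$ or $G_{13}$ vanishes at $o$, is constant on every pair, and has sum zero. Lemma II.1 gives $\delta\ge1$ in both cases. ∎
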